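# Optimal Linear Partial Information Exchange for Consensus Filtering of Gaussian Random Walks: Closed Forms and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor network that can run average consensus on only $m$ scalars per sampling period cannot in general reproduce the centralized Kalman filter (CKF). This note studies the smallest mean-square gap between the CKF and a common estimate formed from these scalars. The minimum is taken over all causal linear choices of the scalars, with known models and exact consensus. For a complex Gaussian random walk whose increment covariance has eigenvalues $q_1,\dots,q_n$, the minimum gap for $m=1$ is proven to be $\sum_{a<b}\sqrt{q_aq_b}$. It is attained by an explicit filter that modulates the principal components onto carriers placed at an electrostatic equilibrium on the unit circle. For real random walks whose eigenvalues have even multiplicities, the same formula holds, and $m=2$ is also solved exactly. Under the corresponding conditions on the limiting innovation covariance, these formulas give the leading term of the gap for general linear dynamics under fast sampling. For arbitrary $m$ and spectrum, the random-walk gap is determined within a factor of two, and its exact computation is shown to be NP-hard.

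## I. Introduction

Consensus filters recover the CKF by averaging local information over the network, at the price of a large communication load. Partial information exchange shortens the packets by transmitting selected entries only [1], [2]. Jeon and He [1] cycle through the entries during the consensus steps, so that every entry is still averaged in every sampling period. They observe that the selection matrix affects performance and suggest optimizing it under a bandwidth limit. This raises a basic question. If only $m$ numbers can be averaged per period, which numbers should they be, and how close to the CKF can the network stay?

One line of previous work replaces selection by linear compression. The designs in [3]–[6] minimize the error of a static estimate or of the current filtering step. The static problem is solved by an eigendecomposition for one encoder and is NP-hard for several separate encoders [7]. A one-step design ignores the effect of the present message on later errors. Section VII shows that it can lose an unbounded factor.

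Another line optimizes long-run performance, but over selection schedules only. For independent random walks, this is the problem of minimizing a weighted average age. The square-root rule gives a lower bound for it [8]–[10]. Schedules generally miss this bound, because the ideal periods are not integers and the ideal transmission times collide.

In this note, long-run performance is optimized over all causal linear messages. Three results are obtained for Gaussian random walks.

1. The square-root bound holds for every linear scheme, including adaptive schemes with unlimited memory. It is always within a factor of two of the optimum.
2. An explicit filter attains the bound exactly for one complex scalar and any covariance. It also does so for one or two real scalars when the eigenvalues have even multiplicities, as they do for isotropic planar targets. For $m=1$ and independent components, cyclic selection has gap $\sum_{a<b}(q_a+q_b)/2$. In the exact cases, the optimum replaces each arithmetic mean by a geometric mean.
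3. When $m$ is part of the input, computing the optimum is NP-hard, even for one sensor and a diagonal covariance.

The exact formulas extend to general linear dynamics to first order in the sampling period, provided that the normalized innovation covariance has a limit of the required type. To the best of my knowledge, neither these optimal values nor the hardness result were previously known.

Several tools are borrowed. The carrier condition is a Stieltjes equilibrium on the circle [11]. For equal weights, the matrix in (6) is of Calogero–Sutherland type [12]. Modulation by roots of unity appears in Kramer's feedback codes [13]. The treatment of the rank constraint in Lemma V.2 is the one behind the $k$-support norm [14].

Section II formulates the problem, and Section III presents the filter. Section IV proves its stability and computes its error. Optimality is treated in Section V and hardness in Section VI. An example and concluding remarks follow in Sections VII and VIII.

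## II. Problem Formulation

The network is a connected undirected graph with $N$ nodes, and $\mathcal N^i$ is the set of neighbors of node $i$. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. The state $x_t\in\mathbb F^n$ and the measurements, taken at $t\ge1$, satisfy

$$x_{t+1}=Ax_t+w_t,\qquad y_t^i=C^ix_t+v_t^i .\tag{1}$$

The noises are white, zero-mean Gaussian, and independent of each other and of $x_0$. Their covariances are $Q>0$ and $R^i>0$. Complex Gaussian vectors are circularly symmetric. The conjugate transpose is denoted by $*$, the imaginary unit by $\mathrm j$, and the Euclidean and operator norms by $\|\cdot\|$.

**Assumption II.1 (Standing Assumptions).**

- A1. The system is collectively observable.
- A2. $x_0$ is zero-mean Gaussian with covariance $P$, the steady-state posterior covariance of the CKF.
- A3. The model and the graph are available for offline design.

An *$m$-scalar scheme* forms a message $\mu_t\in\mathbb F^m$ at each time $t\ge 1$. The message is an $\mathbb F$-linear function of all measurements up to time $t$. Its coefficients may depend on $t$, on earlier messages, and on common randomness independent of the data. The common estimate $z_t$ is any function of $\mu_1,\dots,\mu_t$ and that randomness.

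Each message is a sum of locally computable terms, so it can be obtained by consensus on $m$ scalars. Nonlinear or event-triggered encoders, and private refinements of $z_t$, lie outside this class.

The *gap* of a scheme is

$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\Big(\mathbb E\|x_t-z_t\|^2-\operatorname{tr}P\Big).$$

Its infimum over all $m$-scalar schemes is denoted by $\gamma_m$. It is assumed that $1\le m<n$, since $\gamma_m=0$ for $m\ge n$.

## III. Consensus Filter with Modulated Information Exchange

### A. Benchmark: CKF

Put $G^i=P(C^i)^*(R^i)^{-1}$ and $F=(I-\sum_iG^iC^i)A$. The CKF is

$$\hat x_t=F\hat x_{t-1}+\sum_iG^iy^i_t,\qquad \hat x_0=0 .$$

Its innovation form is

$$\hat x_t=A\hat x_{t-1}+\nu_t,\qquad \mathbb E\,\nu_t\nu_t^*=\Sigma:=APA^*+Q-P,\tag{2}$$

where $\nu_t$ is Gaussian and independent of the earlier measurements. By the orthogonality principle,

$$\mathbb E\|x_t-z_t\|^2-\operatorname{tr}P=\mathbb E\|\hat x_t-z_t\|^2 .$$

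For a random walk, $A=I$ and $\Sigma=Q$, whatever the sensors are.

### B. Design of the Filter

Suppose $\Sigma>0$. Choose an orthonormal basis $\phi_1,\dots,\phi_n$ of $\mathbb C^n$ and a partition of its indices into nonempty groups $I_1,\dots,I_m$. Define

$$\rho_a=\sqrt{\phi_a^*\Sigma\phi_a},\qquad S_g=\sum_{a\in I_g}\rho_a .$$

Within each group, choose angles $\theta_a$, distinct modulo $2\pi$, such that

$$\sum_{b\in I_g\setminus\{a\}}\rho_b\cot\frac{\theta_a-\theta_b}{2}=0\qquad(a\in I_g).\tag{3}$$

Such angles exist. Fix one angle and a cyclic order, and maximize

$$\sum_{a<b,\ a,b\in I_g}\rho_a\rho_b\ln\big|e^{\mathrm j\theta_a}-e^{\mathrm j\theta_b}\big| .\tag{4}$$

This function is concave on the ordered region and tends to $-\infty$ at its boundary. Its stationarity condition is (3).

The transmit and gain vectors are

$$c_{g,t}=\sum_{a\in I_g}e^{\mathrm j\theta_at}\phi_a,\qquad k_{g,t}=\frac1{S_g}\sum_{a\in I_g}\rho_ae^{\mathrm j\theta_at}\phi_a .$$

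The filter is summarized in Table I.

**Table I. The filter at node $i$, with $\xi_0^i=z_0=0$**

| Step | Operation |
|---|---|
| Local update | $\xi^i_t=F\xi^i_{t-1}+G^iy^i_t$ |
| Modulation | $b_g^i(0)=N\,c_{g,t}^*\xi_t^i$ for $g=1,\dots,m$ |
| Consensus | $b^i(l+1)=b^i(l)+\epsilon_l\sum_{i'\in\mathcal N^i}\big(b^{i'}(l)-b^i(l)\big)$, with final value $\mu_t$ |
| Correction | $z_t=Az_{t-1}+\sum_gk_{g,t}\big(\mu_{g,t}-c_{g,t}^*Az_{t-1}\big)$ |

The local variables satisfy $\sum_i\xi_t^i=\hat x_t$, as in filters with decoupled local parts [15]. The gains $\epsilon_l$ are the reciprocals of the distinct nonzero Laplacian eigenvalues [16]. Each step removes one disagreement eigenspace. Hence every node holds $\mu_{g,t}=c_{g,t}^*\hat x_t$ after at most $N-1$ steps.

For a real system, the design is made invariant under $(\phi_a,\theta_a)\mapsto(\bar\phi_a,-\theta_a)$, so that $z_t$ is real. Two arrangements will be used.

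- **Conjugate groups.** One group consists of the conjugates of the vectors of another, with opposite angles. Their messages are conjugate, so together they cost two real scalars.
- **A self-conjugate group.** The group consists of conjugate pairs at angles $\pm\theta_a$, where $0<\theta_1<\dots<\theta_p<\pi$, and at most two real vectors, placed at $0$ and $\pi$. Its message is one real scalar.

In the second arrangement, maximize (4) over the symmetric configurations. The maximum is again interior. By symmetry, the partial derivatives of (4) at $\theta_a$ and $-\theta_a$ are opposite, and those at $0$ and $\pi$ vanish. The maximizer therefore satisfies (3).

## IV. Stability Analysis

The error $e_t=\hat x_t-z_t$ obeys

$$e_t=\Phi_t(Ae_{t-1}+\nu_t),\qquad \Phi_t=I-\sum_gk_{g,t}c_{g,t}^* .\tag{5}$$

In the basis $(\phi_a)$, let $\Lambda=\operatorname{diag}(\rho_a)$ and $U=\operatorname{diag}(e^{\mathrm j\theta_a})$. Define the orthonormal vectors $u_g=S_g^{-1/2}\sum_{a\in I_g}\sqrt{\rho_a}\,\phi_a$ and the projection $\Pi=\sum_gu_gu_g^*$. Then

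$$\Phi_t=\Lambda^{1/2}U^t(I-\Pi)U^{-t}\Lambda^{-1/2}.$$

All these matrices are block diagonal with respect to the groups.

**Lemma IV.1 (Stability of the Noise-free Error Dynamics).** The matrix $\Gamma=(I-\Pi)U^*$ has spectral radius less than one. The products $\Phi_t\cdots\Phi_{s+1}$ decay exponentially in $t-s$, uniformly in $s$.

*Proof.* It suffices to treat one group. Clearly $\|\Gamma\|\le1$. Suppose $\Gamma\xi=\lambda\xi$ with $|\lambda|=1$ and $\xi\ne0$. Equality of norms forces $\Pi U^*\xi=0$. Hence $U^*\xi=\lambda\xi$ and $u_g^*\xi=0$.

Since the angles are distinct, $\xi$ is a multiple of some $\phi_a$. This contradicts $u_g^*\phi_a\neq0$. The second claim follows from

$$\Phi_t\cdots\Phi_{s+1}=\Lambda^{1/2}U^t\Gamma^{t-s}U^{-s}\Lambda^{-1/2}. \qquad\blacksquare$$

The equilibrium condition now gives the error in closed form.

**Theorem IV.2 (Gap of the Proposed Filter).** Let $A=I$. The error of the filter in Table I is bounded in mean square, and its gap equals

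$$\sum_{g=1}^m\ \sum_{a<b,\ a,b\in I_g}\rho_a\rho_b=\frac12\Big(\sum_{g=1}^mS_g^2-\operatorname{tr}\Sigma\Big).$$

*Proof.* Boundedness follows from Lemma IV.1. Each diagonal block of the error covariance evolves separately, so consider one group and drop the index $g$.

The covariance $X_t$ of $U^{-t}\Lambda^{-1/2}e_t$ satisfies

$$X_t=\Gamma X_{t-1}\Gamma^*+(I-\Pi)\,U^{-t}\Lambda^{-1/2}\Sigma\Lambda^{-1/2}U^t\,(I-\Pi),$$

and $\mathbb E\|e_t\|^2=\operatorname{tr}(\Lambda X_t)$. The angles are distinct, so the time average of $U^{-t}\Lambda^{-1/2}\Sigma\Lambda^{-1/2}U^t$ tends to its diagonal part $\Lambda$. Since $X_t$ is bounded, its time average tends to the unique solution of the Lyapunov equation

$$X=(I-\Pi)(U^*XU+\Lambda)(I-\Pi).$$

Consider the Hermitian matrix

$$X_{aa}=\frac{S-\rho_a}{2},\qquad X_{ab}=-\frac{\sqrt{\rho_a\rho_b}}{1-e^{\mathrm j(\theta_b-\theta_a)}}\quad(a\ne b).\tag{6}$$

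Comparing entries gives $U^*XU+\Lambda=X+S\Pi$. Moreover, $(1-e^{\mathrm j\alpha})^{-1}=\frac12+\frac{\mathrm j}2\cot\frac\alpha2$. Therefore (3) yields

$$(Xu)_a=\sqrt{\frac{\rho_a}S}\left[\frac{S-\rho_a}2-\sum_{b\ne a}\rho_b\Big(\frac12+\frac{\mathrm j}2\cot\frac{\theta_b-\theta_a}2\Big)\right]=0 .$$

Thus $X\Pi=0$, and (6) solves the Lyapunov equation. Finally, $\operatorname{tr}(\Lambda X)=\frac12\sum_a\rho_a(S-\rho_a)$. $\blacksquare$

## V. Minimum Gap to the Centralized Estimation Algorithm

For $\Sigma\ge0$, let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $\Sigma^{1/2}$, and put $S=\sum_a\sigma_a$. If $\operatorname{rank}\Sigma>m$, define $\tau>0$ and $L_m$ by

$$\sum_a\min\Big\{1,\frac{\sigma_a}\tau\Big\}=m,\qquad L_m(\Sigma)=\frac12\sum_a\sigma_a\max\{\tau-\sigma_a,0\}.$$

Otherwise, put $L_m(\Sigma)=0$. When $\sigma_1\le S/m$, this reduces to

$$L_m(\Sigma)=\frac12\left(\frac{(\operatorname{tr}\Sigma^{1/2})^2}{m}-\operatorname{tr}\Sigma\right).\tag{7}$$

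In particular, $L_1=\sum_{a<b}\sigma_a\sigma_b$.

The first step reduces an arbitrary scheme to a matrix recursion. A sequence of positive semidefinite matrices $E_t$ over $\mathbb F$ is called *admissible* for $(A,\Sigma)$ if

$$E_0=0,\qquad E_t=AE_{t-1}A^*+\Sigma-K_t,\qquad K_t\ge0,\quad \operatorname{rank}K_t\le m .$$

**Lemma V.1 (Error Covariance of an Arbitrary Scheme).** For any $m$-scalar scheme, let $E_t$ be the covariance of $\hat x_t$ given the common randomness and $\mu_1,\dots,\mu_t$. Then $(E_t)$ is almost surely admissible, and $\mathbb E\|\hat x_t-z_t\|^2\ge\mathbb E\operatorname{tr}E_t$.

*Proof.* Given the randomness and the earlier messages, the coefficients of $\mu_t$ are fixed. By induction, the conditional joint law of the measurements remains Gaussian.

Before $\mu_t$ is received, (2) gives the covariance $AE_{t-1}A^*+\Sigma$. Conditioning on $m$ linear functionals subtracts a positive semidefinite matrix of rank at most $m$. The inequality holds because the conditional mean minimizes the mean-square error. $\blacksquare$

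The second step is an identity valid for every admissible sequence with $A=I$. In that case, $E_t$ and $K_t$ lie between $0$ and $t\Sigma$. All matrices may therefore be restricted to the range of $\Sigma$. On this range, define

$$D=\Sigma^{1/2},\qquad Z_t=D^{-1/2}E_tD^{-1/2},\qquad M_t=D^{-1/2}K_tD^{-1/2}.$$

Let $Y$ have the eigenvectors of $D$ and the eigenvalues $\eta_a=\max\{\sigma_a,\tau\}$.

**Lemma V.2 (Dissipation Identity).** Let $A=I$ and $\operatorname{rank}\Sigma>m$. Every admissible sequence satisfies

$$2\operatorname{tr}E_{t-1}=2L_m+s_t+V_t-V_{t-1},\qquad V_t=\operatorname{tr}\big[(Z_t-Y)^2\big],$$

where

$$s_t\ge2\operatorname{tr}(Z_tM_t)+\sum_{a=1}^m\big(\lambda_a(M_t)-\eta_a\big)^2\ge0\tag{8}$$

and $\lambda_a$ denotes the $a$th largest eigenvalue. Consequently,

$$\sum_{t=0}^{T-1}\operatorname{tr}E_t\ \ge\ TL_m+\frac12\sum_{t=1}^Ts_t-\frac12\operatorname{tr}Y^2 .\tag{9}$$

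*Proof.* Let $p$ be the number of indices with $\sigma_a\ge\tau$. Then $p<m$ and $\sum_{a>p}\sigma_a=(m-p)\tau$. Hence

$$\sum_{a=1}^m\eta_a^2=\operatorname{tr}(YD)=\operatorname{tr}\Sigma+2L_m .\tag{10}$$

Admissibility gives

$$(Z_t-Y)+M_t=(Z_{t-1}-Y)+D .$$

Square both sides and take traces. Using $\operatorname{tr}(DZ_{t-1})=\operatorname{tr}E_{t-1}$ and (10), the stated identity follows with

$$s_t=2\operatorname{tr}(Z_tM_t)+\operatorname{tr}M_t^2-2\operatorname{tr}(YM_t)+\sum_{a=1}^m\eta_a^2 .$$

Since $\operatorname{rank}M_t\le m$, von Neumann's trace inequality gives $\operatorname{tr}(YM_t)\le\sum_{a\le m}\eta_a\lambda_a(M_t)$. Also, $\operatorname{tr}(Z_tM_t)\ge0$. This proves (8). Summing the identity, with $V_T\ge0$ and $V_0=\operatorname{tr}Y^2$, proves (9). $\blacksquare$

These lemmas and Theorem IV.2 give the main result.

**Theorem V.3 (Exact Minimum Gap).** Let $A=I$, so that $\Sigma=Q$. Suppose that one of the following holds.

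- C1. $\mathbb F=\mathbb C$ and $m=1$.
- C2. $\mathbb F=\mathbb R$, $m=1$, and at most two eigenvalues of $\Sigma$ have odd multiplicity.
- C3. $\mathbb F=\mathbb R$, $m=2$, and every eigenvalue of $\Sigma$ has even multiplicity.

Then a filter of the form in Table I is optimal among all $m$-scalar schemes, and

$$\gamma_m=\frac12\left(\frac{(\operatorname{tr}Q^{1/2})^2}{m}-\operatorname{tr}Q\right).$$

The same conclusion holds for any $m$ if the $\sigma_a$ can be split into $m$ groups with equal sums. For $\mathbb F=\mathbb R$, these groups are required to occur in identical pairs.

*Proof.* Lemmas V.1 and V.2 give $\gamma_m\ge L_m$. In every listed case $\sigma_1\le S/m$, so (7) applies.

For the upper bound, take the $\phi_a$ to be eigenvectors of $\Sigma$, so that $\rho_a=\sigma_a$. If all groups have $S_g=S/m$, Theorem IV.2 gives the gap (7). This settles the complex cases.

In the real cases, replace each pair $f,f'$ of real orthonormal eigenvectors with a common eigenvalue by $(f\pm\mathrm jf')/\sqrt2$. These are conjugate eigenvectors. Under C2, use one self-conjugate group. Under C3, and for groups occurring in identical pairs, use conjugate groups. Section III-B shows that the resulting filter uses $m$ real scalars. $\blacksquare$

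Outside these cases, $L_m$ remains a close estimate.

**Theorem V.4 (Bounds for an Arbitrary Spectrum).** Let $A=I$. For either field and every $m$,

$$L_m\le\gamma_m\le2L_m .$$

For $\mathbb F=\mathbb R$ and $m=1$, a filter of the form in Table I has gap at most

$$\Big(1+\frac{\sigma_2}{\sigma_2+\dots+\sigma_n}\Big)L_1 .$$

*Proof.* The lower bound follows from Lemmas V.1 and V.2.

For the upper bound, put $W=YD^{-1}$. Then $0<W^{-1}\le I$ and $\operatorname{tr}W^{-1}=m$. At time $t$, transmit the components of $W^{1/2}\hat x_t$ along $m$ leading eigenvectors of $W^{1/2}(E_{t-1}+\Sigma)W^{1/2}$. Let $z_t$ be the conditional mean.

The quantity $\operatorname{tr}(WK_t)$ is the sum of the $m$ leading eigenvalues. Ky Fan's maximum principle, applied with the test matrix $W^{-1}$, gives

$$\operatorname{tr}(WK_t)\ge\operatorname{tr}E_{t-1}+\operatorname{tr}\Sigma .$$

Since $\sum_{t\le T}K_t\le T\Sigma$, the gap is at most $\operatorname{tr}(W\Sigma)-\operatorname{tr}\Sigma$. By (10), this equals $2L_m$.

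For the last claim, pair the real eigenvectors with indices $(2,3),(4,5),\dots$, and form conjugate pairs as above. At most two real vectors remain, so one self-conjugate group can be used. For a pair $\sigma\ge\sigma'$, the two weights sum to

$$\sqrt{2(\sigma^2+\sigma'^2)}\le\sigma+\sigma'+(\sqrt2-1)(\sigma-\sigma').$$

The total weight is therefore $S+\delta$, with $0\le\delta\le(\sqrt2-1)\sigma_2$. By Theorem IV.2, the gap is

$$L_1+S\delta+\delta^2/2\le L_1+S\sigma_2/2 .$$

The claim follows from $L_1\ge S(S-\sigma_1)/2$. $\blacksquare$

The random-walk value also governs other dynamics when the sampling period is short.

**Theorem V.5 (General Dynamics under Fast Sampling).** Consider systems (1) of fixed dimension, indexed by $h\downarrow0$, such that $A_h\to I$ and $\Sigma_h/h\to\Sigma_0\ge0$. Suppose that one of C1–C3 holds for $\Sigma_0$, with a zero eigenvalue counted like any other. Then

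$$\gamma_m=\frac h2\left(\frac{(\operatorname{tr}\Sigma_0^{1/2})^2}{m}-\operatorname{tr}\Sigma_0\right)+o(h).$$

*Proof.* For the lower bound, assume $\operatorname{rank}\Sigma_0>m$, since otherwise the leading term is zero. Fix $T$, and reveal all measurements to the estimator at each multiple of $T$. This cannot increase its error.

As in Lemma V.1, the conditional covariances in each block, divided by $h$, are admissible for $(A_h,\Sigma_h/h)$. Such sequences of length $T$ are uniformly bounded for small $h$. Their limit points are admissible for $(I,\Sigma_0)$, because the semidefinite and rank constraints are closed. Hence (9) gives

$$\liminf_{h\downarrow0}\frac{\gamma_m}h\ge L_m(\Sigma_0)-\frac{\operatorname{tr}Y^2}{2T}.$$

Now let $T\to\infty$.

For the upper bound, fix $\delta>0$. Use Table I with the vectors $c_{g,t},k_{g,t}$ designed in Theorem V.3 for $\Sigma_0+\delta I$. By Lemma IV.1, some $p$ satisfies $\|\Phi_{t+p}\cdots\Phi_{t+1}\|\le1/4$ for all $t$. For small $h$, the corresponding products of the matrices $\Phi_tA_h$ have norm at most $1/2$.

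The series for $\operatorname{Cov}(e_t)/h$ obtained from (5) therefore has a geometric tail, uniformly in $t$ and small $h$. It converges, uniformly in $t$, to the covariance for $(I,\Sigma_0)$. That covariance is dominated by the one for $(I,\Sigma_0+\delta I)$. Thus

$$\limsup_{h\downarrow0}\gamma_m/h\le L_m(\Sigma_0+\delta I).$$

Let $\delta\downarrow0$ in (7). $\blacksquare$

For a sampled continuous-time model, $A_h=e^{hA_c}$ and $Q_h=hQ_c+o(h)$. If the CKF covariance tends to $P_0$, then (2) gives

$$\Sigma_0=Q_c+A_cP_0+P_0A_c^* .$$

No stability of $A_c$ is required. If planar targets have identical and independent models on the two axes, all eigenvalues of $\Sigma_0$ have even multiplicity. Both $m=1$ and $m=2$ are then covered.

## VI. Hardness of the General Design Problem

A balanced partition is sufficient for $\gamma_m=L_m$. The next lemma gives an approximate converse when $n=3m$ and the spectrum is nearly flat. Let $\omega=e^{2\pi\mathrm j/3}$.

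**Lemma VI.1 (Rigidity of Nearly Optimal Schemes).** There are absolute constants $\varepsilon_0,c>0$ with the following property. Let $A=I$, $n=3m$, and $\Sigma^{1/2}=I+H$, where $\operatorname{tr}H=0$ and $\|H\|\le\varepsilon\le\varepsilon_0$. If $\gamma_m<L_m+\varepsilon^6$, there is a matrix $B\in\mathbb F^{n\times n}$ such that:

1. its eigenvalues, with multiplicity, split into triples $\{\lambda,\omega\lambda,\omega^2\lambda\}$;
2. the numbers $2\operatorname{Re}\lambda$, over all eigenvalues of $B$, can be matched with the eigenvalues of $H$ within $cn\varepsilon^{3/2}$.

*Proof.* All $O(\cdot)$ bounds are in operator norm and have absolute constants. Here $\tau=3$ and $Y=3I$.

*Step 1: a window with small slack.* Some admissible sequence has nine consecutive times with $s_t<18\varepsilon^6$. Otherwise, Lemma V.1 and (9) would give $\gamma_m\ge L_m+\varepsilon^6$. Relabel these times $-3,\dots,5$.

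Let $\Pi_t$ be the orthogonal projection onto the range of $M_t$. By (8), it has rank $m$, and

$$M_t=3\Pi_t+O(\varepsilon^3),\qquad Z_t^{1/2}\Pi_t=O(\varepsilon^3).$$

For $s<t$ in the window,

$$Z_t-Z_s=(t-s)(I+H)-\sum_{r=s+1}^tM_r=O(1).$$

Hence $Z_t^{1/2}\Pi_s$ and $Z_s^{1/2}\Pi_t$ are $O(1)$. It follows that $\Pi_s(Z_t-Z_s)\Pi_t=O(\varepsilon^3)$. Taking $t-s=1,2,3$ in turn gives

$$\begin{aligned}
\Pi_s\Pi_{s+1}&=\tfrac12\Pi_sH\Pi_{s+1}+O(\varepsilon^3),\\
\Pi_s\Pi_{s+2}&=2\Pi_sH\Pi_{s+2}+O(\varepsilon^2),\\
\Pi_sH\Pi_{s+3}&=\Pi_s(\Pi_{s+1}+\Pi_{s+2})\Pi_{s+3}+O(\varepsilon^3).
\end{aligned}\tag{11}$$

Taking adjoints gives the same relations with time reversed.

Join orthonormal bases of the ranges of three consecutive projections. By (11), the resulting square matrix $V$ satisfies $V^*V=I+O(\varepsilon)$. Hence $VV^*=I+O(\varepsilon)$, so

$$\Pi_s+\Pi_{s+1}+\Pi_{s+2}=I+O(\varepsilon),\qquad \Pi_{s+3}=\Pi_s+O(\varepsilon).\tag{12}$$

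*Step 2: comparison of the two time directions.* Put $X_r=\Pi_0H\Pi_rH\Pi_0$ for $r=1,2$, and let $\Delta=\Pi_3-\Pi_0$. Substituting the first two lines of (11) into the third and using (12) gives

$$\Pi_0H\Pi_3=X_1+X_2+O(\varepsilon^3).\tag{13}$$

Since $\Pi_3^2=\Pi_3$, one has $\Pi_0\Delta\Pi_0=-\Pi_0\Delta^2\Pi_0=O(\varepsilon^2)$. Also, (11) and (12) give

$$\Pi_1\Delta\Pi_0=\tfrac32\Pi_1H\Pi_0+O(\varepsilon^2),\qquad \Pi_2\Delta\Pi_0=-\tfrac32\Pi_2H\Pi_0+O(\varepsilon^2).$$

Inserting $I=\Pi_0+\Pi_1+\Pi_2+O(\varepsilon)$ between $H$ and $\Delta$ therefore yields

$$\Pi_0H\Delta\Pi_0=\tfrac32(X_1-X_2)+O(\varepsilon^3).$$

Multiply (13) on the right by $\Pi_0$ and subtract this relation. The result is

$$\Pi_0H\Pi_0=\tfrac12(5X_2-X_1)+O(\varepsilon^3).$$

Now apply the same calculation to the times $0,-1,-2,-3$. By (12), it gives this formula with $X_1$ and $X_2$ exchanged. Thus $X_1-X_2=O(\varepsilon^3)$.

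The window also allows the argument to be centered at times $1$ and $2$. For $a=0,1,2$, it follows that

$$\Pi_aH\Pi_a=O(\varepsilon^2),\qquad \Pi_aH(\Pi_{a+1}-\Pi_{a+2})H\Pi_a=O(\varepsilon^3).\tag{14}$$

*Step 3: an almost normal matrix.* Replace the matrix $V$ for times $0,1,2$ by its unitary polar factor. This gives mutually orthogonal projections $\hat\Pi_a=\Pi_a+O(\varepsilon)$ over $\mathbb F$ that sum to $I$. With indices modulo three, define

$$B=\sum_a\hat\Pi_{a+1}H\hat\Pi_a .$$

By (12) and (14),

$$H=B+B^*+O(\varepsilon^2),\qquad B^*B-BB^*=O(\varepsilon^3).$$

Conjugation by $\sum_a\omega^a\hat\Pi_a$ maps $B$ to $\omega B$. Thus the nonzero eigenvalues split into the stated triples. So do the zero eigenvalues, since three divides $n$.

It remains to apply Henrici's argument [17]. Let $\tilde B$ be an upper triangular complex Schur form of $B$. The trace of the leading $r\times r$ block of $\tilde B\tilde B^*-\tilde B^*\tilde B$ equals $\sum_{a\le r<b}|\tilde B_{ab}|^2$. Summing over $r$ gives

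$$\sum_{a<b}|\tilde B_{ab}|^2=O(n^2\varepsilon^3).$$

In the Schur basis, $H$ is therefore within $O(n\varepsilon^{3/2})$ of $\operatorname{diag}(2\operatorname{Re}\tilde B_{aa})$. Weyl's eigenvalue inequality completes the proof. $\blacksquare$

**Theorem VI.2 (NP-hardness).** For either field, given $m$ and a rational diagonal $Q>0$, it is NP-hard to decide whether $\gamma_m=L_m$. This holds with $A=I$ and one sensor with $C^1=R^1=I$. Unless $\mathrm P=\mathrm{NP}$, there is no fully polynomial-time approximation scheme for $\gamma_m$.

*Proof.* The reduction is from numerical three-dimensional matching, which is strongly NP-complete [18]. An instance consists of three lists of $p$ integers in $[1,\beta]$, with total sum $p\beta$. The question is whether they split into triples of sum $\beta$, each containing one member of each list.

Add $10\beta$, $30\beta$, and $-41\beta$ to the members of the three lists, respectively. The resulting integers $d_a$ sum to zero. They lie within $\beta$ of $10\beta$, $30\beta$, and $-40\beta$, respectively. Three of them sum to zero exactly when they come from different lists and the original numbers sum to $\beta$. In particular, a zero-sum triple has three different values.

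Set

$$\sigma_a=1+\frac{\varepsilon d_a}{41\beta},\qquad Q=\operatorname{diag}(\sigma_a^2).$$

For $\mathbb F=\mathbb C$, take $n=3p$ and $m=p$. For $\mathbb F=\mathbb R$, list each $\sigma_a$ twice and take $n=6p$ and $m=2p$. Choose $\varepsilon=(c'n\beta)^{-2}$, where the absolute integer constant $c'$ is large enough that $\varepsilon\le\varepsilon_0$ and

$$3cn\varepsilon^{3/2}<\frac{\varepsilon}{41\beta}.\tag{15}$$

If a matching exists, Theorem V.3 gives $\gamma_m=L_m$.

Conversely, suppose $\gamma_m<L_m+\varepsilon^6$, and apply Lemma VI.1. The real parts in each triple $\{\lambda,\omega\lambda,\omega^2\lambda\}$ sum to zero. By (15) and integrality, the three matched integers $d_a$ sum to zero. For $\mathbb F=\mathbb C$, this is a matching.

For $\mathbb F=\mathbb R$, the spectrum of $B$ is also invariant under conjugation. By (15), each real part determines its matched integer. A self-conjugate triple has two equal real parts, so it would give a zero-sum triple with a repeated value. This is impossible. The triples therefore occur in conjugate pairs, and both members of a pair give the same integers. Keeping one member of each pair gives a matching of the original lists.

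Thus negative instances have $\gamma_m\ge L_m+\varepsilon^6$. Both claims follow because $L_m\le2n$ and $\varepsilon^{-6}$ is polynomial in $n$ and $\beta$. $\blacksquare$

The multiplicity condition in C2 cannot simply be removed. Take $\mathbb F=\mathbb R$, $m=1$, and $\Sigma^{1/2}=\operatorname{diag}(1+\varepsilon,1,1-\varepsilon)$. If $\gamma_1=L_1$, the single triple in Lemma VI.1 is self-conjugate. Two eigenvalues of $H$ then differ by $O(\varepsilon^{3/2})$, which is false for small $\varepsilon$. Hence $\gamma_1>L_1$ for these systems.

## VII. Example

Let $\mathbb F=\mathbb R$, $A=I$, $m=1$, and $Q=\operatorname{diag}(q_1,q_2)$ with $q_1>q_2$. The optimal angles are $0$ and $\pi$. The network alternately averages the sum and the difference of the two components, and the gap is $\sqrt{q_1q_2}$.

Three alternatives can be evaluated directly.

- **Cyclic selection** has gap $(q_1+q_2)/2$.
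- **One-step optimal compression** sends the leading principal component of the prediction error. If $k-1<q_1/q_2<k$ for an integer $k$, it sends the second entry once every $k$ samples. Its gap is $q_2(k-1)/2+q_1/k\ge q_1/2$.
- **Any entry selection** that sends the second entry in a fraction $f$ of the samples pays at least $q_1f$ on the first entry. By convexity, the average age of the second is at least $(1/f-1)/2$. The gap is therefore at least $\sqrt{2q_1q_2}-q_2/2$.

As $q_1/q_2\to\infty$, the first two methods lose an unbounded factor. Even the best entry selection loses a factor of at least $\sqrt2$ in the limit. Table II lists values computed from these formulas.

**Table II. Gap to the CKF for $q_1=625$ and $q_2=4$**

| Method | Gap |
|---|---:|
| One-step optimal compression | 316.0 |
| Cyclic selection | 314.5 |
| Any entry selection | at least 68.7 |
| Proposed filter, optimal among all linear schemes | 50 |

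## VIII. Conclusion

The minimum gap to the CKF under linear partial information exchange has been found for Gaussian random walks with one complex scalar per sample. It has also been found for one or two real scalars when the spectrum is paired. The optimal filter has explicit gains, and its carrier frequencies solve a concave maximization problem. Under the conditions of Theorem V.5, the same formulas give the first-order gap for general fast-sampled dynamics.

For general $m$, the random-walk optimum is known within a factor of two and is NP-hard to compute. The exact value for one real scalar with an arbitrary spectrum, and for general dynamics at a fixed sampling period, is not determined here.
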